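# A Two-Filter Regression Algorithm with Minimax Regret for Non-Stationary Online Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When the best predictor changes over time, an online learner is compared with a sequence of linear functions rather than with one. For $T$ rounds in dimension $d$, Moroshko and Crammer proved a regret bound whose drift term is of order $d^{2/3}T^{2/3}V^{1/3}$, where $V$ is the total squared drift. The best later bound we know is $O(d^{1/3}T^{1/3}P^{2/3}\log^{4/3}T+d\log^2T)$ on bounded domains, where $P\le\sqrt{TV}$ is the path length. We give an efficient algorithm with regret $O(d^{1/3}T^{1/3}P^{2/3}+d\log T)$. The drift term has no logarithmic factor, and the algorithm needs no bound on the drift or on the norm of the competitor. The same rate holds for all exp-concave losses on compact convex domains. For regression we also determine the minimax regret under a path-length budget up to a universal constant, for all values of the parameters, and we show that the optimal leading constant for squared drift is exactly $3/2^{2/3}$.

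## 1 Introduction

In online regression a learner repeatedly sees an input, predicts a real number, and is then told the correct value. Classical algorithms predict almost as well as the best fixed linear function, even on adversarial data [5, 16]. This guarantee says little when the relation between inputs and labels changes, since every fixed function may then be poor.

Moroshko and Crammer [10] addressed this with LASER, a last-step min-max algorithm that competes with drifting linear functions. Suppose the inputs have norm at most $X$ and the labels have magnitude at most $Y$. When LASER is tuned with the squared drift $V$, the leading term of their main bound is
$$3\big(\sqrt2\,Y^2dX\big)^{2/3}T^{2/3}V^{1/3}.\tag{1}$$
Later work replaced $T^{2/3}V^{1/3}$ by the smaller quantity $T^{1/3}P^{2/3}$, at the price of logarithmic factors and a bounded domain [2, 3, 20, 17, 18]. Most recently, Li et al. [9] obtained
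$$O\big(d^{1/3}T^{1/3}P^{2/3}\log^{4/3}T+d\log^2T\big)\tag{2}$$
for exp-concave losses, and a lower bound that matches it up to logarithmic factors. These methods combine learners started at different times. They pay logarithmic factors for every fresh start, both to select its time and to learn the weights again.

Our algorithm never starts afresh. It runs two least-squares filters with a common matrix. One filter learns from the labels, and the other learns from the algorithm's own predictions. When the two have disagreed enough, the algorithm merges them and divides the matrix by four. We show that the disagreement contributes a negative term to the regret against every competitor, and that this term pays for the division.

This removes the factor $\log^{4/3}T$ from the first term of (2) and a factor $\log T$ from the second, for regression (Corollary 9) and for exp-concave losses (Theorem 10). We also sharpen the analysis of LASER itself, which divides (1) by $2d^{1/3}$. Finally, we prove that the path-length bound is optimal up to a universal constant (Theorem 11), and that the constant in the squared-drift bound cannot be reduced (Theorem 12).

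## 2 Problem Setting

On round $t=1,\dots,T$ the learner receives $x_t\in\mathbb R^d$ with $\|x_t\|\le X$, predicts $\hat y_t\in\mathbb R$, and receives $y_t\in[-Y,Y]$. The values $X$, $Y$ and $T$ are known, and the data are otherwise arbitrary. The regret with respect to $u_1,\dots,u_T\in\mathbb R^d$ is
$$R_T=\sum_{t=1}^T(y_t-\hat y_t)^2-\sum_{t=1}^T(y_t-x_t^\top u_t)^2 .$$
We measure the movement of the competitor by its path length and its squared drift,
$$P=\sum_{t=1}^{T-1}\|u_{t+1}-u_t\|,\qquad V=\sum_{t=1}^{T-1}\|u_{t+1}-u_t\|^2 .$$
By the Cauchy–Schwarz inequality, $P^2\le TV$.

We write $\|a\|_C^2=a^\top Ca$ and $\ln_+z=\max\{\ln z,0\}$, and we set
$$A=dX^2Y^4,\qquad K_*=3/2^{2/3}\approx1.89 .$$
Given a closed convex set $\mathcal W\subseteq\mathbb R^d$ and a matrix $C\succ0$, let $\Pi_C$ be the projection onto $\mathcal W$ in the norm $\|\cdot\|_C$. It does not increase the $\|\cdot\|_C$-distance to any point of $\mathcal W$.

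## 3 Algorithm

Both filters use the recursive least-squares step, whose standard properties are as follows.

**Lemma 1.** *Let $C\succ0$, $D=C+xx^\top$, $h=x^\top D^{-1}x$, and*
$$U(w,z)=D^{-1}(Cw+zx)=w+(z-x^\top w)D^{-1}x .$$
*Then $0\le h<1$ and $h\le\ln\det D-\ln\det C$. For all $u,w\in\mathbb R^d$ and $z\in\mathbb R$,*
$$\|u-w\|_C^2+(x^\top u-z)^2=\|u-U(w,z)\|_D^2+(1-h)(z-x^\top w)^2.\tag{3}$$

*Proof.* The first claims follow from $1-h=\det C/\det D$ and $h\le-\ln(1-h)$. With $a=u-w$ and $\zeta=z-x^\top w$, both sides of (3) equal $\|a\|_D^2-2\zeta x^\top a+\zeta^2$. ∎

We call the algorithm SHADOW, since its second filter follows the predictions of the first. Figure 1 states it for a general set $\mathcal W$, prediction $p_t$ and residual $r_t$, so that it also covers Section 5.

---

**Parameters:** $b,\tau,\rho>0$ and $w_0\in\mathcal W$. Let $\kappa=16$ and $\Gamma=2\kappa\rho\sqrt d$.

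**Initialize:** $C_0=\min\{b,\tau\}I$, $v_0=w_0$ and $Z_0=0$. Throughout, $m_t=w_t-v_t$.

**For $t=1,\dots,T$:**

1. Predict using $w_{t-1}$, and obtain $(x_t,p_t,r_t)$.
2. Let $D_t$, $h_t$ and $U_t$ be as in Lemma 1, with $C=C_{t-1}$ and $x=x_t$.
3. Set $w_t=\Pi_{D_t}U_t(w_{t-1},\,p_t+\kappa r_t)$ and $v_t=U_t(v_{t-1},\,p_t)$.
4. Obtain $C_t$ from $D_t$ by replacing each eigenvalue $\lambda$ with $\min\{\lambda,\tau\}$.
5. Set $Z_t=Z_{t-1}+\|m_t\|_{D_t}^2-\|m_{t-1}\|_{C_{t-1}}^2+(1-h_t)(x_t^\top m_{t-1})^2$.
6. If $Z_t\ge\Gamma^2$, *reset*: replace both $w_t$ and $v_t$ by $\Pi_{C_t}v_t$, replace $C_t$ by $C_t/4$, and replace $Z_t$ by $0$.

**Figure 1:** The SHADOW algorithm.

---

For regression we take $\mathcal W=\mathbb R^d$, so the projections do nothing, and we set $w_0=0$ and $\rho=2Y$. The prediction $\hat y_t=p_t$ is $x_t^\top w_{t-1}$ clipped to $[-Y,Y]$, and the residual is $r_t=y_t-p_t$.

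The analysis uses only $\|x_t\|\le X$ and the three conditions
$$|r_t|\le\rho,\qquad r_t\,(p_t-x_t^\top w_{t-1})\ge0,\qquad U_t(w_{t-1},p_t)\in\mathcal W.\tag{4}$$
They hold for regression. For the second, note that if $x_t^\top w_{t-1}>Y$ then both factors are non-positive, and if $x_t^\top w_{t-1}<-Y$ then both are non-negative.

For a competitor $u_1,\dots,u_T\in\mathcal W$ we will bound
$$S_T=\sum_{t=1}^T\big(2r_te_t-e_t^2\big),\qquad\text{where } e_t=x_t^\top u_t-p_t .$$
In regression the summand equals $r_t^2-(r_t-e_t)^2$, so $S_T=R_T$.

## 4 Analysis

The resets divide the rounds into epochs. We begin with three lemmas about one epoch, all assuming (4).

Number the rounds of the epoch $1,\dots,n$. Index $0$ refers to the state at its start, so $m_0=0$ and $Z_0=0$. Index $n$ refers to the state before a possible reset. Let $u_0$ be the competitor's vector on the round preceding the epoch, with $u_0=u_1$ in the first epoch. Define
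$$a=\|u_0-v_0\|_{C_0},\qquad P'=\sum_{t=1}^n\|u_t-u_{t-1}\|,\qquad \|e\|^2=\sum_{t=1}^ne_t^2 .$$

Let $E_t=D_t-C_t\succeq0$. We collect the history of the epoch in two stacked vectors,
$$M_t=\Big(C_t^{1/2}m_t\ ;\ \big(E_s^{1/2}m_s,\ \sqrt{1-h_s}\;x_s^\top m_{s-1}\big)_{1\le s\le t}\Big),$$
$$N_t=\Big(C_t^{1/2}(u_t-v_t)\ ;\ \big(E_s^{1/2}(u_s-v_s),\ \sqrt{1-h_s}\,(p_s-x_s^\top v_{s-1})\big)_{1\le s\le t}\Big).$$
Since $C_t+E_t=D_t$, step 5 gives $Z_t=\|M_t\|^2$. No reset occurs inside the epoch, so $\|M_{t-1}\|<\Gamma$ for $1\le t\le n$.

Finally, let $\delta_t=\big(C_{t-1}^{1/2}(u_t-u_{t-1});\,0\big)$, padded to the length of $N_{t-1}$. Since $C_{t-1}\preceq\tau I$, we have $\sum_{t=1}^n\|\delta_t\|\le\sqrt\tau P'$.

The first lemma shows that the statistic $Z_t$ cannot overshoot its threshold by much.

**Lemma 2.** $\|M_n\|\le\Gamma+\kappa\rho$.

See App. A.1 for the proof. The second lemma shows that the filter $v_t$ stays close to any competitor whose predictions are close to ours.

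**Lemma 3.** $\|N_n\|\le a+\|e\|+\sqrt\tau P'$.

*Proof.* Identity (3) with $(u,w,z)=(u_t,v_{t-1},p_t)$ reads
$$\|u_t-v_{t-1}\|_{C_{t-1}}^2+e_t^2=\|u_t-v_t\|_{D_t}^2+(1-h_t)(p_t-x_t^\top v_{t-1})^2 .$$
Add the squared norms of the blocks of $N_t$ with $s<t$ to both sides. This gives
$$\|N_t\|^2=\|N_{t-1}+\delta_t\|^2+e_t^2.\tag{5}$$
For $\xi,\zeta\ge0$ we have $\sqrt{(\xi+\zeta)^2+e_t^2}\le\sqrt{\xi^2+e_t^2}+\zeta$. Starting from $\|N_0\|=a$, induction therefore yields
$$\|N_t\|\le\Big(a^2+\sum_{s\le t}e_s^2\Big)^{1/2}+\sum_{s\le t}\|\delta_s\| .$$
Taking $t=n$ proves the lemma. ∎

The third lemma subtracts the potentials of the two filters. They share a matrix, so the terms that are quadratic in the competitor cancel, and the cost of movement is linear in $P'$.

**Lemma 4.**
$$2\kappa\sum_{t=1}^nr_te_t\le2\langle M_n,N_n\rangle-Z_n+2\Gamma\sqrt\tau P'+\kappa^2\rho^2\sum_{t=1}^nh_t .$$

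*Proof.* Apply (3) with $(u,w,z)=(u_t,w_{t-1},p_t+\kappa r_t)$. Using the projection property and then the second condition in (4),
$$\begin{aligned}\|u_t-w_{t-1}\|_{C_{t-1}}^2+(e_t-\kappa r_t)^2&\ge\|u_t-w_t\|_{D_t}^2+(1-h_t)(p_t-x_t^\top w_{t-1}+\kappa r_t)^2\\&\ge\|u_t-w_t\|_{D_t}^2+(1-h_t)\big[(p_t-x_t^\top w_{t-1})^2+\kappa^2r_t^2\big].\end{aligned}$$
The vector $N_t-M_t$ is $N_t$ with $w$ in place of $v$. Adding the squared norms of its blocks with $s<t$ gives
$$\|N_t-M_t\|^2\le\|N_{t-1}+\delta_t-M_{t-1}\|^2+e_t^2-2\kappa r_te_t+\kappa^2h_tr_t^2.\tag{6}$$
Let $\Lambda_t=\|N_t\|^2-\|N_t-M_t\|^2=2\langle M_t,N_t\rangle-Z_t$. Subtracting (6) from (5),
$$\Lambda_t\ge\Lambda_{t-1}+2\langle M_{t-1},\delta_t\rangle+2\kappa r_te_t-\kappa^2h_tr_t^2 .$$
Now sum over $t$, using $\Lambda_0=0$, $\|M_{t-1}\|\le\Gamma$ and $|r_t|\le\rho$. ∎

We can now bound $S_T$ over the whole run. Every reset contributes a negative term.

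**Theorem 5.** *Assume (4), and let $J$ be the number of resets. For all $u_1,\dots,u_T\in\mathcal W$,*
$$S_T\le12\rho\sqrt{db}\,\|u_1-w_0\|+16\rho\sqrt{d\tau}\,P+16\rho^2\sum_{t=1}^Th_t-28d\rho^2J+36d\rho^2 .$$

*Proof.* Let $\theta=6\rho\sqrt d$ and fix an epoch. Lemma 2 gives $\|M_n\|\le3\kappa\rho\sqrt d=\kappa\theta/2$, and so
$$2\langle M_n,N_n\rangle/\kappa\le\theta\|N_n\| .$$
Lemma 3 gives
$$-\|e\|^2\le\theta^2-2\theta\|e\|\le\theta^2+2\theta\big(a+\sqrt\tau P'-\|N_n\|\big).$$
Divide Lemma 4 by $\kappa$ and apply these two inequalities. Since $2\Gamma/\kappa+2\theta=16\rho\sqrt d$, we obtain
$$\sum_{t=1}^n(2r_te_t-e_t^2)\le2\theta\Big(a-\frac{\|N_n\|}2\Big)+16\rho\sqrt{d\tau}\,P'+16\rho^2\sum_{t=1}^nh_t+\theta^2-\frac{Z_n}\kappa.\tag{7}$$

We sum (7) over the epochs. The value of $a$ in the next epoch is
$$\|u_n-\Pi_{C_n}v_n\|_{C_n/4}\le\tfrac12\|u_n-v_n\|_{C_n}\le\tfrac12\|N_n\| .$$
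The first terms therefore telescope to at most $2\theta\sqrt b\,\|u_1-w_0\|$. The values of $P'$ add up to $P$.

If an epoch ends with a reset, then $Z_n\ge\Gamma^2$, and
$$\theta^2-Z_n/\kappa\le36d\rho^2-64d\rho^2=-28d\rho^2 .$$
At most one epoch ends without a reset, and for it $\theta^2-Z_n/\kappa\le36d\rho^2$. ∎

It remains to bound $\sum_th_t$, which is where the resets have a cost.

**Lemma 6.** $\displaystyle\sum_{t=1}^Th_t\le\frac{TX^2}\tau+d\ln_+\frac\tau b+Jd\ln4$.

*Proof.* The ordered eigenvalues satisfy $\lambda_i(C_{t-1})\le\min\{\lambda_i(D_t),\tau\}$. Hence step 4 lowers the log-determinant by
$$\sum_i\ln_+\frac{\lambda_i(D_t)}\tau\le\sum_i\frac{\max\{\lambda_i(D_t)-\tau,0\}}\tau\le\frac{\operatorname{Tr}D_t-\operatorname{Tr}C_{t-1}}\tau\le\frac{X^2}\tau .$$
Each reset lowers it by $d\ln4$, and step 2 raises it by at least $h_t$. It starts at $d\ln\min\{b,\tau\}$ and ends at no more than $d\ln\tau$. ∎

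Since $16\ln4<28$, the number of resets drops out of the bound.

**Corollary 7.** *Assume (4). For all $u_1,\dots,u_T\in\mathcal W$,*
$$S_T\le12\rho\sqrt{db}\,\|u_1-w_0\|+16\rho\sqrt{d\tau}\,P+16\rho^2\Big(\frac{TX^2}\tau+d\ln_+\frac\tau b\Big)+36d\rho^2 .$$

Through $P^2\le TV$, this already gives the optimal order for squared drift. To obtain the optimal constant we return to LASER [10]. In our notation it starts from $w_0=0$ and uses
$$\hat y_t=(1-h_t)\,x_t^\top w_{t-1},\qquad w_t=U_t(w_{t-1},y_t),\qquad C_t=(D_t^{-1}+c^{-1}I)^{-1}.$$

**Lemma 8.** *With $C_0=\min\{b,\tau\}I$ and $c=d\tau^2/(4X^2)$, the regret of LASER satisfies*
$$R_T\le b\|u_1\|^2+\frac{d\tau^2}{4X^2}\,V+Y^2\Big(\frac{2TX^2}\tau+d\ln_+\frac\tau b\Big).$$

See App. A.2 for the proof.

The best $\tau$ depends on the drift, so we aggregate over a grid. Fix $b>0$ and $0<\varepsilon\le1$, and let
$$\mathcal G=\big\{(1+\varepsilon)^j:\ j=0,1,\dots,\lceil\ln T/\ln(1+\varepsilon)\rceil\big\}.$$
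For each $g\in\mathcal G$, run SHADOW and LASER with $\tau=TX^2/g$, and clip their predictions to $[-Y,Y]$. Add one expert that always predicts $0$. Combine all of them with Vovk's Aggregating Algorithm. For $k$ experts and labels in $[-Y,Y]$, its cumulative squared loss exceeds that of the best expert by at most $2Y^2\ln k$ [16]. This gives our main result.

**Corollary 9.** *Let $H=d\ln_+(TX^2/b)+2\ln(2|\mathcal G|+1)$. For all data and all $u_1,\dots,u_T\in\mathbb R^d$, the combined algorithm satisfies both*
$$R_T\le77(1+\varepsilon)\,\big(ATP^2\big)^{1/3}+b\|u_1\|^2+64Y^2H+352\,dY^2\tag{8}$$
*and*
$$R_T\le K_*(1+\varepsilon)\,\big(AT^2V\big)^{1/3}+b\|u_1\|^2+Y^2H+2Y^2.\tag{9}$$

See App. A.3 for the proof. We compare these bounds with earlier ones.

First, (1) equals $2d^{1/3}K_*(AT^2V)^{1/3}$. Thus (9) improves it by the factor $2d^{1/3}/(1+\varepsilon)$. It also needs neither knowledge of $V$ nor the low-drift condition of [10].

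Second, (8) is much stronger than any bound in terms of $V$ when the drift is uneven. For a single switch of unit size, it grows as $T^{1/3}$, whereas (1) grows as $T^{2/3}$.

Third, the drift term of (8) is smaller than that of (2) by a factor of order $\log^{4/3}T$. Moreover, when (2) is applied to regression, its constant depends on the radius of the domain. In (8) the size of the competitor enters only through the additive term $b\|u_1\|^2$.

Fourth, each expert needs one eigendecomposition and a constant number of other matrix operations per round. The total cost is $O(d^3\varepsilon^{-1}\log T)$ operations per round.

## 5 An Algorithm for Exp-Concave Losses

We now turn to the setting in which (2) was proved. Let $\mathcal W$ be compact and convex, with diameter at most $B$. On round $t$ the learner picks $\hat w_t\in\mathcal W$ and then observes a differentiable loss $f_t$. We assume that $e^{-\alpha f_t}$ is concave and $\|\nabla f_t\|\le G$ on $\mathcal W$. Let $\beta=\frac12\min\{\alpha,1/(4GB)\}$.

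We use two known facts. The first [6, Lemma 3] is that for all $u,w\in\mathcal W$,
$$f_t(u)\ge f_t(w)+\nabla f_t(w)^\top(u-w)+\frac\beta2\big(\nabla f_t(w)^\top(u-w)\big)^2.\tag{10}$$
The second [5, Sec. 3.3] is that the exponentially weighted average of $k$ experts, with learning rate $\alpha$, has cumulative loss at most $\alpha^{-1}\ln k$ above that of the best expert.

In this setting SHADOW starts from any $w_0\in\mathcal W$, plays $w_{t-1}$, and sets
$$x_t=-\nabla f_t(w_{t-1}),\qquad p_t=x_t^\top w_{t-1},\qquad r_t=\rho=1/\beta .$$
We take the grid $\mathcal G$ with $\varepsilon=1$ and run one copy for each $g\in\mathcal G$, with $\tau=TG^2/g$ and $b=d/(\beta B)^2$. The learner plays the exponentially weighted average $\hat w_t\in\mathcal W$ of the copies.

**Theorem 10.** *For all $u_1,\dots,u_T\in\mathcal W$,*
$$\sum_{t=1}^T\big(f_t(\hat w_t)-f_t(u_t)\big)\le21\Big(\frac{dG^2TP^2}\beta\Big)^{1/3}+\frac d\beta\,(9\ln T+32).$$

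*Proof.* The conditions (4) hold, because $p_t=x_t^\top w_{t-1}$ and hence $U_t(w_{t-1},p_t)=w_{t-1}\in\mathcal W$. By (10),
$$f_t(w_{t-1})-f_t(u_t)\le e_t-\frac\beta2e_t^2=\frac\beta2\,(2r_te_t-e_t^2).$$
Let $g_*=(d\beta^2G^2TP^2/4)^{1/3}$. Since $\beta GB\le1/8$, we have $\tau/b\le T$. Corollary 7 with $X=G$ then bounds the regret of copy $g$ by
$$\frac8\beta\Big(2g_*^{3/2}g^{-1/2}+g+d\ln T+3d\Big).$$

If $g_*\le T$, choose $g\in\mathcal G$ with $g_*\le g\le2g_*+1$. The last display is then at most $32g_*/\beta+(d/\beta)(8\ln T+32)$. Since $|\mathcal G|\le T$, averaging adds at most $(\ln T)/(2\beta)$. The claim follows from $32\cdot4^{-1/3}<21$.

If $g_*>T$, the regret is at most $GBT\le T/(8\beta)\le32g_*/\beta$, and the claim again follows. ∎

Li et al. [9, Theorem 5.1] prove a lower bound on a Euclidean ball with $B=1$, $G=3/2$ and $\alpha=4/9$. For $T$ at least a constant multiple of $d^2$, the minimax regret with path budget $P$ is
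$$\Omega\big(d+\min\{(dTP^2)^{1/3},\sqrt{TP},T\}\big).$$
Theorem 10 matches this up to a constant throughout the range $d(\ln T)^{3/2}/\sqrt T\le P\le T/d^2$. For smaller $P$ it gives the usual stationary rate $O(d\log T)$.

## 6 Lower Bounds

We return to regression. For $\bar P>0$, let $\mathcal R(\bar P)$ be the infimum over algorithms of the worst-case regret against competitors with $\|u_1\|+P\le\bar P$. In other words, the path is measured from the origin.

**Theorem 11.** *For all $d,T\ge1$ and all $X,Y,\bar P>0$,*
$$\frac F8\le\mathcal R(\bar P)\le221\,F,\qquad\text{where } F=\min\Big\{Y^2T,\ XY\bar P\sqrt T,\ \big(AT\bar P^2\big)^{1/3}\Big\}.$$

See App. A.4 for the proof. The lower bound uses the familiar device of random signs over blocks and coordinates (compare [9]). The first two terms of $F$ are attained by the zero predictor and by gradient descent. The new part is attaining the third term, which shows that the minimax regret has no logarithmic factor in any regime.

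For squared drift we can identify the constant as well.

**Theorem 12.** *Fix $d,X,Y$ and $b,K\ge0$. Suppose that for every $T$ some algorithm guarantees*
$$R_T\le K\big(AT^2V\big)^{1/3}+b\|u_1\|^2+o(T)$$
*for all data and all competitors, where the $o(T)$ term depends on neither. Then $K\ge K_*$.*

See App. A.5 for the proof. By (9), every $K>K_*$ is attainable for any $b>0$, with remainder $O(\log T)$. So $K_*$ is the exact threshold in every dimension.

## 7 Related Work

Logarithmic regret against a fixed linear function is due to Vovk [16] and Azoury and Warmuth [1]. Hazan et al. [6] obtained it for exp-concave losses with the Online Newton Step, and our update of $w_t$ is a step of that kind. Drifting competitors were studied by Herbster and Warmuth [7] and Zinkevich [21]. Aggregating over a grid to adapt to an unknown drift is standard; see Zhang et al. [19].

Among second-order methods, covariance resetting has long been used in adaptive control [12], as has bounding the eigenvalues of the covariance [11]. Vaits and Crammer [14] proved a drift bound for an algorithm with resets. LASER [10] avoids resets by shrinking its matrix on every round. Lemma 8 keeps that algorithm and its basic loss bound, and changes only the estimate of $\sum_th_t$. Jacobsen and Cutkosky [8] analyze discounted forecasters without known bounds on the data. They use a loss-based measure of variability, so their guarantees are not directly comparable with ours.

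Baby and Wang obtained the rate $T^{1/3}P^{2/3}$, up to logarithmic factors, first under stochastic noise using data-driven restarts [4], and then for adversarial exp-concave losses [2, 3]. The dimension factor was reduced to $d$ by Zhang et al. [20], to $d^{2/3}$ in [17, 18], and to $d^{1/3}$ by Li et al. [9]. Rakhlin and Sridharan [13] give a general entropy-based approach to minimax rates in online regression.

The work of Li et al. [9] is closest to ours, and three of our ingredients have counterparts there. Their flooring of the covariance is our step 4. They control movement through the square root of a potential, as we do in Lemma 3. They also use negative regret to pay for restarts. Retaining a negative quadratic term in the regret, as we do with $-\|e\|^2$, is likewise a known device [15].

The difference is in how forgetting is carried out. The algorithm of [9] aggregates learners born at different times, and the restarts are selected in the analysis according to the competitor. SHADOW uses a second filter to compute one observable statistic that is valid for all competitors. Each reset keeps the learned matrix up to a constant factor, so it costs $O(d)$, and no search over reset times is needed.

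## 8 Summary and Conclusions

We gave an efficient algorithm whose regret against a drifting competitor has drift term $O(d^{1/3}T^{1/3}P^{2/3})$, both for unconstrained regression and for exp-concave losses. This closes the logarithmic gap in that term. For regression we determined the minimax regret under a path-length budget up to a universal constant, and the exact leading constant for squared drift.

The constants in (8) were chosen for a short proof, and we have not evaluated the algorithm empirically. The exact constant for path length remains open. It would also be useful to remove the need to know $X$ and $Y$, and to reduce the cost of each update to $O(d^2)$.

## A Proofs

### A.1 Proof of Lemma 2

Let $w^\circ=U_n(w_{n-1},p_n)$ and $m^\circ=w^\circ-v_n=U_n(m_{n-1},0)$. Identity (3) with $(u,w,z)=(0,m_{n-1},0)$ gives
$$\|m_{n-1}\|_{C_{n-1}}^2=\|m^\circ\|_{D_n}^2+(1-h_n)(x_n^\top m_{n-1})^2 .$$
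Put $q=Z_{n-1}-\|m^\circ\|_{D_n}^2$. Then $q\ge0$, because $Z_{n-1}\ge\|m_{n-1}\|_{C_{n-1}}^2$. Step 5 becomes $Z_n=q+\|m_n\|_{D_n}^2$. By the triangle inequality,
$$\sqrt{Z_n}\le\sqrt{Z_{n-1}}+\|m_n-m^\circ\|_{D_n}\le\Gamma+\|w_n-w^\circ\|_{D_n}.$$
Now $w_n=\Pi_{D_n}(w^\circ+\kappa r_nD_n^{-1}x_n)$, and $w^\circ\in\mathcal W$ by (4). Hence
$$\|w_n-w^\circ\|_{D_n}\le\kappa|r_n|\sqrt{h_n}\le\kappa\rho .\qquad∎$$

### A.2 Proof of Lemma 8

We first recall the argument for Theorem 4 of [10], in a form valid for all $b,c>0$. With $z=x_t^\top w_{t-1}$,
$$(y_t-\hat y_t)^2=(1-h_t)(y_t-z)^2+h_ty_t^2-h_t(1-h_t)z^2 .$$
By (3), the regret on round $t$ is therefore at most
$$\|u_t-w_{t-1}\|_{C_{t-1}}^2-\|u_t-w_t\|_{D_t}^2+Y^2h_t .$$
Since $C_t^{-1}=D_t^{-1}+c^{-1}I$, we have $\|\xi\|_{C_t}^2=\min_\zeta\{\|\zeta\|_{D_t}^2+c\|\xi-\zeta\|^2\}$ for every $\xi$. In particular,
$$\|u_{t+1}-w_t\|_{C_t}^2\le\|u_t-w_t\|_{D_t}^2+c\|u_{t+1}-u_t\|^2 .$$
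Summing over $t$ gives $R_T\le b\|u_1\|^2+cV+Y^2\sum_th_t$.

To bound the last sum, let $\phi(C)=\ln\det C-\operatorname{Tr}(C)/\tau$. Lemma 1 gives
$$h_t\le\phi(D_t)-\phi(C_{t-1})+X^2/\tau .$$
An eigenvalue $c\lambda$ of $D_t$ becomes the eigenvalue $c\lambda/(1+\lambda)$ of $C_t$. Put $s=\lambda/\sqrt{1+\lambda}$, and note that $s=2\sinh\big(\tfrac12\ln(1+\lambda)\big)\ge\ln(1+\lambda)$. The contribution of this eigenvalue to $\phi(D_t)-\phi(C_t)$ is
$$\ln(1+\lambda)-\frac c\tau\,\frac{\lambda^2}{1+\lambda}\le s-\frac c\tau s^2\le\frac\tau{4c}=\frac{X^2}{d\tau}.$$
It follows that $h_t\le\phi(C_t)-\phi(C_{t-1})+2X^2/\tau$. Sum over $t$, and use $\phi(C_T)\le d(\ln\tau-1)$ and $\phi(C_0)\ge d(\ln\min\{b,\tau\}-1)$. ∎

### A.3 Proof of Corollary 9

Clipping does not increase the loss of an expert, and aggregation adds at most $2Y^2\ln(2|\mathcal G|+1)$. So it suffices to find one good expert for each bound. For every $g_*\in[0,T]$ there is a $g\in\mathcal G$ with
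$$g_*\le g\le(1+\varepsilon)g_*+1.\tag{11}$$
Also, $\tau\le TX^2$ for every $g\in\mathcal G$.

For (8), let $g_*=\big(dX^2TP^2/(16Y^2)\big)^{1/3}$. Apply Corollary 7 with $\rho=2Y$, and use $24Y\sqrt{db}\,\|u_1\|\le b\|u_1\|^2+144dY^2$. The regret of SHADOW with $\tau=TX^2/g$ is at most
$$64Y^2\big(2g_*^{3/2}g^{-1/2}+g\big)+b\|u_1\|^2+64dY^2\ln_+\frac{TX^2}b+288dY^2 .$$
If $g_*\le T$, then (11) bounds the first term by $192(1+\varepsilon)Y^2g_*+64Y^2$. Since $192\cdot16^{-1/3}<77$, this gives (8).

For (9), let $g_*=\big(dX^2T^2V/(4Y^2)\big)^{1/3}$. By Lemma 8, the regret of LASER with $\tau=TX^2/g$ is at most
$$Y^2\big(g_*^3g^{-2}+2g\big)+b\|u_1\|^2+dY^2\ln_+\frac{TX^2}b .$$
If $g_*\le T$, then (11) bounds the first term by $3(1+\varepsilon)Y^2g_*+2Y^2$. Since $3Y^2g_*=K_*(AT^2V)^{1/3}$, this gives (9).

In either case, if $g_*>T$ then the zero expert has regret at most $Y^2T<Y^2g_*$, which suffices. ∎

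### A.4 Proof of Theorem 11

By rescaling we may assume $X=Y=1$, so that $F=\min\{T,\ \bar P\sqrt T,\ (dT\bar P^2)^{1/3}\}$.

*Upper bound.* The zero predictor has regret at most $T$.

Next consider gradient descent [21], with $p_t$ and $r_t$ defined as for regression in Section 3. Start at $w_0=0$, and let $w_t$ be the Euclidean projection of $w_{t-1}+2\eta r_tx_t$ onto the ball of radius $\bar P$. This ball contains every $u_t$. The first two conditions in (4) hold with $\rho=2$, so the regret on round $t$ is at most
$$2r_tx_t^\top(u_t-w_{t-1})\le\frac{\|u_t-w_{t-1}\|^2-\|u_t-w_t\|^2}{2\eta}+8\eta .$$
The sum over $t$ is at most
$$\frac{\|u_1\|^2+4\bar PP}{2\eta}+8\eta T\le\frac{2\bar P^2}\eta+8\eta T .$$
For $\eta=\bar P/(2\sqrt T)$ this equals $8\bar P\sqrt T$.

It remains to treat the case $(dT\bar P^2)^{1/3}<\bar P\sqrt T$. Then $d<\bar P\sqrt T$, and so $d<(dT\bar P^2)^{1/3}$. Corollary 7 with $b=\tau$ bounds the regret of SHADOW by
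$$32\sqrt{d\tau}\,\bar P+64T/\tau+144d .$$
For $\tau=T/(dT\bar P^2/16)^{1/3}$, this is at most $77(dT\bar P^2)^{1/3}+144d\le221(dT\bar P^2)^{1/3}$.

*Lower bound.* Take positive integers $k\le d$ and $n$ with $nk\le T$, and let $\ell=\lfloor T/(nk)\rfloor\ge T/(2nk)$. Use $n$ consecutive blocks. In each block, present each of the first $k$ standard basis vectors $\ell$ times, with independent uniform labels in $\{-1,1\}$. On any remaining rounds set $x_t=0$ and $y_t=0$. Every learner has expected loss at least $nk\ell$.

Let $\Sigma_{ji}$ be the sum of the labels of coordinate $i$ in block $j$. By Hölder's inequality,
$$\mathbb E|\Sigma_{ji}|\ge\frac{(\mathbb E\Sigma_{ji}^2)^{3/2}}{(\mathbb E\Sigma_{ji}^4)^{1/2}}\ge\sqrt{\ell/3}.$$
In block $j$, let coordinate $i\le k$ of the competitor be $\sigma\operatorname{sign}(\Sigma_{ji})$, where
$$\sigma=\tfrac12\min\big\{\ell^{-1/2},\ \bar P/(n\sqrt k)\big\}.$$
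Its other coordinates are zero, and it does not move after the last block. Then $\|u_1\|+P\le2n\sigma\sqrt k\le\bar P$. The expected regret is at least
$$nk\Big(2\sigma\sqrt{\ell/3}-\sigma^2\ell\Big)\ge\frac12nk\sigma\sqrt\ell\ge\frac14\min\Big\{nk,\ \bar P\sqrt{T/(2n)}\Big\}.$$

If $F\le d$, take $n=1$ and $k=\lceil F\rceil\le\min\{d,T\}$. The minimum is then at least $F/\sqrt2$.

If $F>d$, take $k=d$ and $n=\lfloor F/d\rfloor$. Then $F/2\le nk\le T$ and $\bar P^2T/(2n)\ge dT\bar P^2/(2F)\ge F^2/2$. The minimum is then at least $F/2$.

In both cases the expected regret is at least $F/8$. ∎

### A.5 Proof of Theorem 12

By rescaling, which only changes the value of $b$, we may assume $X=Y=1$. Fix $h\in(0,1/4)$ so small that $\gamma=(1-h)/h\ge b$, and let $c_0=(1-h)/h^2$. Take $T=d\ell$, and let the inputs cycle through the standard basis.

*The labels.* Each coordinate has its own state, starting at $z_0=0$. On the $j$th visit to the coordinate, draw $y_j\in\{-1,1\}$ with conditional mean $q_j=(1-\sqrt h)z_{j-1}$, and set $z_j=(1-h)z_{j-1}+hy_j$. This is well defined because $|z_j|\le1$.

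Given the past, $z_j$ has mean $(1-h^{3/2})z_{j-1}$ and variance at most $h^2$. Hence $\mathbb Ez_j^2\le(1-h^{3/2})\,\mathbb Ez_{j-1}^2+h^2$, and by induction $\mathbb Ez_j^2\le\sqrt h$.

*The competitor.* The scalar case of (3), with $C=\gamma$, $x=1$ and $D=1/h$, reads
$$\gamma(a-z_{j-1})^2+(a-y_j)^2=(a-z_j)^2/h+(1-h)(y_j-z_{j-1})^2 .$$
Since $h+1/c_0=1/\gamma$, we also have
$$\min_a\big\{(a-z_j)^2/h+c_0(a'-a)^2\big\}=\gamma(a'-z_j)^2 .$$
Eliminating $a_1,a_2,\dots,a_\ell$ in turn, as in the recursion of [10], gives
$$\min_{a_1,\dots,a_\ell}\Big\{\gamma a_1^2+c_0\sum_{j<\ell}(a_{j+1}-a_j)^2+\sum_{j\le\ell}(a_j-y_j)^2\Big\}=(1-h)\sum_{j\le\ell}(y_j-z_{j-1})^2.\tag{12}$$
Let this coordinate of $u_t$ equal the minimizer $a_j$ on the $j$th visit. Interpolate linearly between visits, and keep it constant before the first visit and after the last.

Visits are $d$ rounds apart, so the coordinate contributes $d^{-1}\sum_j(a_{j+1}-a_j)^2$ to $V$. Summed over the coordinates, the left side of (12) is therefore
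$$\gamma\|u_1\|^2+dc_0V+\sum_{t=1}^T(y_t-x_t^\top u_t)^2 .$$

*The comparison.* Consider a round with state $z=z_{j-1}$ and mean $q=q_j$. The learner's conditional expected loss is at least $1-q^2$. Subtracting the conditional expectation of the corresponding term on the right of (12) leaves at least
$$1-q^2-(1-h)(1-2qz+z^2)=h-(z-q)^2-h(2qz-z^2)\ge h-2hz^2 .$$
Summing over all rounds,
$$\mathbb E\big[R_T-\gamma\|u_1\|^2-dc_0V\big]\ge Th\,(1-2\sqrt h).$$
By the assumed guarantee and $\gamma\ge b$, the quantity in brackets never exceeds
$$\sup_{V\ge0}\big\{K(dT^2V)^{1/3}-dc_0V\big\}+o(T)=\Big(\frac K{K_*}\Big)^{3/2}\frac{Th}{\sqrt{1-h}}+o(T).$$
Dividing by $Th$ and letting $T\to\infty$ gives $(K/K_*)^{3/2}\ge(1-2\sqrt h)\sqrt{1-h}$. Letting $h\to0$ gives $K\ge K_*$. ∎
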